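# Worst-case coverage of Wald intervals for domain means subject to order constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Order constraints reduce the variability of survey estimates of domain means, and more accurate variance estimators have been sought for the resulting Wald intervals. We ask what the exact variance would deliver. The setting is the Gaussian large-sample limit of a self-weighting design with equal within-domain variances, and the constraints are true. Under a simple order, as the root mean squared error of the constrained estimator becomes small relative to all direct standard errors, its bias is at most $\sqrt3+o(1)$ standard deviations. In this regime, the worst-case coverage of the nominal 95% interval based on the exact variance tends to $1.96/\sqrt{12}\approx0.566$. A single small step in the means attains both constants. In the same regime, the expected linearization variance estimate is asymptotically at least the mean squared error. Under double monotone constraints on a square table of $D$ equal domains, the worst-case bias is $D^{1/2-o(1)}$ standard deviations, and coverage can tend to zero. No partial order on equal domains has a larger exponent.

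## 1 Introduction

Large surveys publish estimates for many domains whose samples are small. When the domain means are known to follow an order, neighboring domains can be pooled wherever their direct estimates contradict it. Wu, Meyer and Opsomer (2016) studied this estimator for monotone means. Oliva, Meyer and Opsomer (2018) extended it to partial orders and other linear constraints, and paired it with a Wald interval. Their variance estimator treats the selected pooling as fixed. It overestimated the variance in their simulations, and they suggested developing estimators that account for the randomness of the pooling. Xu, Meyer and Opsomer (2021) later proposed a mixture variance estimator, and the methodology is available in the package `csurvey` (Liao and Meyer, 2025).

Any such improvement is limited by the bias of the constrained estimator. For illustration, suppose that mean salary is constant over many consecutive experience classes, rises by a small amount $\delta$, and is then constant again. The monotone constraint is correct. Yet the estimation error in the last class before the rise is approximately uniform on $(0,\delta)$. Its standard deviation is $\delta/\sqrt{12}$, so an interval of $1.96$ true standard deviations covers with probability about $0.566$.

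This paper determines how bad such examples can be, in the Gaussian limiting model of Section 2. For a simple order, the step is asymptotically the worst case whenever the constraints bring a large gain in precision. In that regime, the overestimation by the linearization method is on average enough to absorb the squared bias. With two monotone factors, the case used in the simulations of Oliva et al. (2018), there is no constant bound. The ratio of bias to standard deviation can grow almost like the square root of the number of domains.

The closest earlier results come from isotonic regression. Dai, Song, Barber and Raskutti (2020) showed that the bias can be as large as the estimation error, up to logarithmic factors. Mallick, Sarkar and Kuchibhotla (2023) obtained limit laws indexed by general convex drifts, and asked which distributions can arise. We prove an inequality satisfied by all of these laws with drift finite near zero, which gives sharp constants with no smoothness assumption. Deng, Han and Zhang (2021) justified intervals based on block sizes for a fixed smooth regression function. With several factors, their estimator differs from least squares. Meyer and Woodroofe (2000) bounded the total risk by the expected number of pooled blocks, and our Theorem 3 is a version of that bound for a single domain. Lee (1988) and Hwang and Peddada (1994) showed that the constrained estimator can be much worse than the direct one under a tree order. In our double monotone example it is much better than the direct one, and the interval fails nevertheless.

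The paper is organized as follows. Section 2 describes the estimator, its limiting model and the variance estimator. Section 3 gives the assumptions and main results. Section 4 evaluates the bounds at the usual confidence levels, and Section 5 lists some open questions. All lemmas and the proofs of the theorems are in Appendix A.

## 2 Constrained estimator for domain means

### 2.1 Notation and preliminaries

A population is divided into $D$ domains, with means $\overline y_{U_i}$ and Hájek estimators $\tilde y_{s_i}$. The domains carry a partial order $\preceq$. A vector $\boldsymbol\theta$ is *isotonic* if $\theta_i\le\theta_j$ whenever $i\preceq j$. A *lower set* contains every domain below any of its members, and an *upper set* is the complement of a lower set.

The constrained estimator $\tilde{\boldsymbol\theta}_s$ of Oliva et al. (2018) minimizes $\sum_i\widehat N_i(\tilde y_{s_i}-\theta_i)^2$ over isotonic vectors, where $\widehat N_i$ is the estimated size of domain $i$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

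### 2.2 Limiting model

Given weights $w_i>0$ and an isotonic vector $\boldsymbol\beta$, let

$$
Y_i\sim\mathcal N(\beta_i,1/w_i)\ \text{ independently},\qquad
\hat{\boldsymbol\theta}=\underset{\boldsymbol\theta\text{ isotonic}}{\arg\min}\ \sum_i w_i(Y_i-\theta_i)^2. \tag{1}
$$

A *configuration* consists of the order, $\boldsymbol w$, $\boldsymbol\beta$ and a target domain $d$. Its error, bias, variance and mean squared error are

$$
\Theta=\hat\theta_d-\beta_d,\qquad b=\mathbb E\Theta,\qquad \sigma^2=\operatorname{var}(\Theta),\qquad r^2=b^2+\sigma^2.
$$

Every configuration is the limit of a sequence of surveys. For $\nu\to\infty$, let domain $i$ contain $N_i=2\lceil w_i\nu\rceil$ units, half with each of the values $\beta_i/\sqrt\nu\pm\sqrt2$. Independently in each domain, draw a simple random sample of $n_i=N_i/2$ units. The population means obey the constraints exactly, and the first five regularity conditions of Oliva et al. (2018) hold with all limiting means equal to zero.

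By the hypergeometric central limit theorem, $\sqrt\nu\,\tilde{\boldsymbol y}_s$ converges in law to $\boldsymbol Y$. Its fourth moments are bounded by Hoeffding's inequality. The constrained estimator is continuous in the data and weights, and is bounded by $\max_i|\tilde y_{s_i}|$. Hence $\sqrt\nu(\tilde\theta_{s_d}-\overline y_{U_d})$ converges in law to $\Theta$, together with its first two moments. Our results therefore describe design-based inference when the sample size grows first and the number of domains grows afterwards.

We use two standard properties of isotonic regression (Robertson, Wright and Dykstra, 1988, Ch. 1). Write $w(S)=\sum_{i\in S}w_i$ and $\operatorname{Av}(S)=\sum_{i\in S}w_iY_i/w(S)$. With $L$ and $U$ ranging over the lower and upper sets containing $d$,

$$
\hat\theta_d=\min_L\max_U\operatorname{Av}(L\cap U)=\max_U\min_L\operatorname{Av}(L\cap U). \tag{2}
$$

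Also, for every $a$,

$$
\{i:\hat\theta_i\le a\}\text{ and }\{i:\hat\theta_i<a\}\text{ maximize }\sum_{i\in L}w_i(a-Y_i)\text{ over all lower sets }L. \tag{3}
$$

### 2.3 Variance estimation

Let $B=\{i:\hat\theta_i=\hat\theta_d\}$ be the block pooled with $d$. Outside a null set, $B$ is locally constant in the data and weights, and $\hat\theta_d=\operatorname{Av}(B)$. In the surveys above, the linearization estimator of Oliva et al. (2018) is

$$
\sum_{i\in B}\Big(\frac{N_i}{\sum_{j\in B}N_j}\Big)^2\frac{S_i^2}{2n_i},
$$

where the sample variances $S_i^2$ are bounded and tend to $2$. After multiplication by $\nu$, it converges jointly with the error to

$$
\widehat V=1/w(B).
$$

For any set $S$ of domains, and for $g(x)$ equal to $x$, $x^+$ or $-x^-$, Gaussian integration by parts gives

$$
\mathbb E\Big[g(\Theta)\sum_{i\in S}w_i(Y_i-\beta_i)\Big]=\mathbb E\big[g'(\Theta)\,w(B\cap S)\,\widehat V\big]. \tag{4}
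$$

Theorem 3 of Oliva et al. (2018) states a shifted normal limit for the studentized estimator. We do not use it, because it is only an approximation when constraints hold with equality. For example, with two equal domains, equal means and $d=2$, the variable $\Theta/\widehat V^{1/2}$ has density $\phi(t)\{\Phi(t)+1/2\}$.

Our benchmark is the interval $\hat\theta_d\pm z\sigma$, which uses the exact variance. Its coverage is

$$
C(z)=P(|\Theta|\le z\sigma).
$$

### 2.4 Two shape constraints of interest

- **Simple order:** $\beta_1\le\dots\le\beta_D$.
- **Double monotone:** the domains are the cells of a $k\times k$ table, so $D=k^2$, and the means are nondecreasing along rows and columns.

## 3 Properties of the Wald interval

### 3.1 Assumptions

For simple orders we consider sequences of configurations indexed by $n$. The number of domains, the weights, the means and the target may all depend on $n$.

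- **A1.** Each configuration follows model (1) with isotonic $\boldsymbol\beta$.
- **A2.** The order is simple.
- **A3.** $r_n^2\max_i w_{i,n}\to0$.

Assumption A1 is favorable to the method, since the constraints are true and the weights are the precisions. Assumption A3 says that the root mean squared error of the constrained estimator is small compared with every direct standard error.

With unit weights, A3 holds whenever a growing number of domains on each side of $d$ have means within $o(1)$ of $\beta_d$. Indeed, (2) and Doob's inequality for the reverse martingale of averages give

$$
\|\Theta^+\|_2\le\beta_{d+j}-\beta_d+\frac2{\sqrt{j+1}},\qquad
\|\Theta^-\|_2\le\beta_d-\beta_{d-j}+\frac2{\sqrt{j+1}}, \tag{5}
$$

for each $j\ge0$ for which the indices exist.

### 3.2 Main results

We first describe the possible limits of the error. Call $F:\mathbb R\to[0,\infty]$ a *drift* if it is convex, is finite near $0$, and has $F(0)=0$. For independent standard Brownian motions $W_+$ and $W_-$, define

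$$
M(a)=\sup_{t\ge0}\{W_+(t)+at-F(t)\},\qquad R(a)=\sup_{t\ge0}\{W_-(t)-at-F(-t)\}, \tag{6}
$$

and let $\Theta_F=\inf\{a:R(a)\le M(a)\}$. By the switch relation (Groeneboom and Jongbloed, 2014), $\Theta_F$ is the slope at zero of the greatest convex minorant of two-sided Brownian motion plus $F$. Theorem 1 compares all of these laws with the uniform distribution.

**Theorem 1.** *For every drift $F$, the functions $P(\Theta_F\le a)/a$ and $P(\Theta_F\ge-a)/a$ are nonincreasing in $a>0$. Moreover, with $\sigma_F^2=\operatorname{var}(\Theta_F)$,*

$$
|\mathbb E\Theta_F|\le\sqrt3\,\sigma_F,\qquad
P(|\Theta_F|\le z\sigma_F)\ge\frac z{\sqrt{12}}\quad\text{for }\ \frac32\le z\le\frac{3\sqrt3}2 .
$$

*For $F(t)=t^+$, the variable $\Theta_F$ is uniform on $(0,1)$ and both bounds are equalities.*

The uniform law itself follows from a classical calculation for Brownian motion with triangular drift (see Stryhn, 1996). The new assertion is that it is extremal. The range of $z$ includes the 90%, 95% and 99% levels. Theorem 2 transfers the bounds to finitely many domains.

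**Theorem 2.** *Let $3/2\le z\le3\sqrt3/2$.*

*(i) Under A1–A3,*

$$
\limsup_n\frac{|b_n|}{\sigma_n}\le\sqrt3,\qquad\liminf_nC_n(z)\ge\frac z{\sqrt{12}}.
$$

*(ii) Take $D=2n$, $d=n$, unit weights and $\beta_i=n^{-1/4}1_{i>n}$. Then A1–A3 hold, $b_n/\sigma_n\to\sqrt3$, and $C_n(z)\to z/\sqrt{12}$.*

*(iii) Over all configurations with equal weights that satisfy A1 and A2, the ratio $|b|/\sigma$ is bounded and $C(z)$ is bounded away from zero.*

The next result identifies what the linearization estimator bounds on average.

**Theorem 3.** *Under A1–A3, $\liminf_n\mathbb E\widehat V_n/r_n^2\ge1$. The constant $1$ cannot be increased, even for equal weights.*

At the step of Theorem 2(ii) we have $r_n^2\sim4\sigma_n^2$. Linearization therefore overestimates the variance there by a factor of at least $4-o(1)$, and a factor of $4$ is what the squared bias requires.

Theorem 4 shows that the bounds of Theorem 2 have no counterpart for two monotone factors.

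**Theorem 4.** *Consider model (1) with unit weights.*

*(i) For every partial order on $D$ domains, every isotonic $\boldsymbol\beta$ and every $d$, we have $|b|/\sigma\le\sqrt{2D\log D}$.*

*(ii) Fix $0<\epsilon<1/2$. For all large $k$ there is a double monotone configuration with $D=k^2$, whose means take two values, such that*

$$
b/\sigma\ge D^{1/2-\epsilon}.
$$

*Along these configurations $r\to0$, while $P(|\Theta|\le H)\to0$ for every half-width $H$, possibly random, with $\mathbb EH^2\le D^{1-2\epsilon}\sigma^2$. The same holds for $H=D^{1/4-\epsilon}\widehat V^{1/2}$.*

In particular, the Wald interval has coverage tending to zero in this example with the exact variance, with any nonnegative unbiased estimator of it, and with the linearization estimator.

## 4 Performance at the usual confidence levels

Table 1 evaluates the results for a simple order. The third column is the limiting worst-case coverage from Theorem 2. The fourth concerns the interval $\hat\theta_d\pm z(\mathbb E\widehat V)^{1/2}$. By Theorem 3 and Markov's inequality, its limiting coverage is at least $1-z^{-2}$.

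| Nominal level | $z$ | Variance $\sigma^2$ (worst case) | Variance $\mathbb E\widehat V$ (lower bound) |
|---|---|---|---|
| 0.90 | 1.645 | 0.475 | 0.630 |
| 0.95 | 1.960 | 0.566 | 0.739 |
| 0.99 | 2.576 | 0.744 | 0.849 |

*Table 1: Limiting coverage under A1–A3.*

Both columns use nonrandom variances, so the table compares two possible targets for a variance estimator. At each level, removing the upward bias of linearization lowers the worst-case coverage. At the step, 95% coverage with the exact variance would require the multiplier $0.95\sqrt{12}\approx3.29$.

## 5 Conclusions

Accurate variance estimation alone cannot make Wald intervals for constrained domain means uniformly valid. For a simple order under A1–A3, the loss of coverage is bounded, and we have found its exact size at the usual levels. For double monotone constraints the loss can be total. Methods for inference should therefore account for the bias.

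Three questions remain. We have not shown that the constants $\sqrt3$ and $z/\sqrt{12}$ hold for every finite $D$ with equal weights, since Theorem 2(iii) gives only unspecified constants. Our positive results do not cover correlated domain estimators, or weights that differ from the precisions. Finally, the proof of Theorem 4(ii) needs $(\log k)^{3/4}$ to dominate $(\log k)^{1/2}$. It identifies the exponent but gives no useful numerical bound for tables of practical size.

## A Appendix

We prove five lemmas and then the four theorems. Lemmas 1–3 concern simple orders, and Lemmas 4 and 5 concern the double monotone order. We repeatedly use the fact that $\sup_{t\ge0}\{W(t)-at\}$ is exponential with rate $2a$ when $W$ is a standard Brownian motion and $a>0$.

**Lemma 1.** *Let $f:[0,\infty)\to[0,\infty]$ be convex and finite near $0$, with $f(0)=0$. Put $Z(a)=\sup_{t\ge0}\{W(t)+at-f(t)\}$. Then, for $x,h>0$:*

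*(i) $Z(a)>0$ almost surely, and $P(Z(a)=x)=0$.*

*(ii) $P(Z(a-h)>x)\ge e^{-2hx}P(Z(a)>x)$.*

*(iii) If $a>0$, then $P(Z(-a)>x+h)\le e^{-2ah}P(Z(-a)>x)$.*

*Proof.* (i) Positivity follows from $f(t)=O(t)$ near zero and the law of the iterated logarithm. If $Z(a)=x$, then the supremum over $t\ge\varepsilon$ equals $x$ for some rational $\varepsilon>0$. That supremum is $W(\varepsilon)$ plus an independent variable, so it has no atom at $x$.

(ii) Let $t^*=\sup\{t:f(t)<\infty\}$. The process $\widetilde W(u)=uW(1/u)$ is a Brownian motion. For $u>1/t^*$, define the continuous process

$$
X(u)=\widetilde W(u)-xu-uf(1/u).
$$

Dividing by $t=1/u$ shows that $Z(a)>x$ if and only if $\sup_uX(u)>-a$.

Fix $u_0>1/t^*$, and let $\tau$ be the first $u\ge u_0$ with $X(u)\ge-a$. By convexity, $uf(1/u)$ is nonincreasing, so

$$
X(\tau+v)-X(\tau)\ge\widetilde W(\tau+v)-\widetilde W(\tau)-xv.
$$

Given $\tau<\infty$, the right side exceeds $h$ for some $v$ with probability $e^{-2hx}$. Thus $P(Z(a-h)>x)\ge e^{-2hx}P(\tau<\infty)$. Let $u_0$ decrease to $1/t^*$.

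(iii) Apply the strong Markov property when $W(t)-at-f(t)$ first reaches $x$, and use (i) and the fact that $f$ is nondecreasing. ∎

For nonnegative variables, the first conclusion of the next lemma is the classical comparison of coefficients of variation under the star order (Barlow and Proschan, 1975).

**Lemma 2.** *Let $X$ have finite variance $\sigma^2$. Suppose that $P(X\le a)/a$ and $P(X\ge-a)/a$ are nonincreasing in $a>0$. Then $|\mathbb EX|\le\sqrt3\sigma$, and $P(|X|\le z\sigma)\ge z/\sqrt{12}$ for $3/2\le z\le3\sqrt3/2$.*

*Proof.* Let $Q$ be the quantile function of $X^+$. If $0<v<v'<1$ and $a>Q(v')$, then $P(X\le av/v')\ge(v/v')P(X\le a)\ge v$. Hence $g(v)=Q(v)/v$ is nondecreasing. The Cauchy–Schwarz inequality, followed by Chebyshev's association inequality for the measure $2v\,dv$, gives

$$
(\mathbb EX^+)^2\le\frac12\int_0^1g(v)^2v\,dv\le\frac34\int_0^1g(v)^2v^2\,dv=\frac34\,\mathbb E(X^+)^2.
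$$

The same holds for $X^-$. Therefore $(\mathbb EX)^2\le\frac34\mathbb EX^2$, which is the first claim. It also shows that $X=0$ if $\sigma=0$, so assume $\sigma>0$.

Put $t=z\sigma$, $p=P(X<-t)$ and $q=P(X>t)$. The hypothesis implies $p,q<1$. Represent $X$ as a nondecreasing function of a uniform variable $U$, and let

$$
I(y)=12\int_y^1v(v-\tfrac12)\,dv=1+3y^2-4y^3.
$$

On $[0,1]$ this function is nonnegative, first increasing and then decreasing. If $y_\ell$ is the left endpoint of the interval $\{g>\ell\}$, with $y_\ell=1$ when it is empty, then

$$
12\operatorname{cov}(X^+,U)=\int_0^\infty I(y_\ell)\,d\ell.
$$

Since $Q(v)\ge t$ for $v>1-q$, we have $y_\ell\le1-q$ whenever $\ell<t/(1-q)$. Consequently,

$$
12\operatorname{cov}(X^+,U)\ge t\psi(q),\qquad\text{where }\ \psi(q)=\frac{\min\{1,I(1-q)\}}{1-q}.
$$

Add the corresponding bound for $X^-$ and $1-U$, and use $\operatorname{cov}(X,U)\le\sigma/\sqrt{12}$. With $c=z/\sqrt{12}\in[\sqrt3/4,3/4]$, this gives

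$$
\psi(p)+\psi(q)\le1/c. \tag{7}
$$

For $q\ge1/4$ we have $\psi(q)=1/(1-q)$. For $q\le1/4$,

$$
\psi(q)-\frac{16q}3=\frac{q(1-4q)(2-3q)}{3(1-q)}\ge0.
$$

Suppose that $p+q>1-c$, and take $p\le q$ by symmetry. There are three cases.

- If $q\le1/4$, then $\psi(p)+\psi(q)>16(1-c)/3\ge1/c$.
- If $p\ge1/4$, then $\psi(p)+\psi(q)\ge8/3>1/c$.
- Otherwise, $\psi(p)+\psi(q)>16p/3+1/(c+p)\ge1/c+p(16/3-c^{-2})\ge1/c$.

Each case contradicts (7). Hence $1-p-q\ge c$. ∎

For the next lemma, take a sequence of simply ordered configurations with $\beta_d=0$. Define $t_0<\dots<t_D$ by $t_d=0$ and $t_i-t_{i-1}=w_i$, and associate domain $i$ with $[t_{i-1},t_i]$. Let $F_n$ be continuous on $[t_0,t_D]$, vanish at zero, have slope $\beta_i$ on the $i$th interval, and equal $\infty$ elsewhere. It is convex and nonnegative.

Realize the variables $w_i(Y_i-\beta_i)$ as increments of $W_-$ for $i\le d$ and of $-W_+$ for $i>d$, moving outward from zero. Use the same Brownian motions for all $n$. Define $M_n(a)$ and $R_n(a)$ by (6) with $F_n$ in place of $F$, restricting $t$ to $\{t_d,\dots,t_D\}$ and to $\{-t_{d-1},\dots,-t_0\}$, respectively. Then (2) gives

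$$
\Theta_n\le a\iff R_n(a)\le M_n(a). \tag{8}
$$

**Lemma 3.** *Suppose that $\max_iw_{i,n}\to0$ and that $F_n\to F$ pointwise in $[0,\infty]$.*

*(i) If $F$ is a drift, then $\Theta_n\to\Theta_F$ almost surely and in $L^2$.*

*(ii) If $\mathbb E\Theta_n^2=1$ for all $n$, then $F$ is a drift.*

*Proof.* The limit $F$ is convex and nonnegative, with $F(0)=0$. Define $M$ and $R$ by (6), whether or not $F$ is finite near zero. Let $c_+=\lim_{t\to\infty}F(t)/t$. We first show that $M_n(a)\to M(a)$ almost surely for $a\ne c_+$.

If $t\ge0$ and $F(t)<\infty$, the last grid point not exceeding $t$ tends to $t$, and $F_n$ is at most $F_n(t)$ there. Thus $\liminf M_n(a)\ge M(a)$. This suffices when $a>c_+$, since then $M(a)=\infty$.

If $a<c_+$, choose $t'>0$ and $a'>a$ with $F(t')>a't'$. By convexity, for large $n$ we have $F_n(t)\ge a't$ for all $t\ge t'$. The maximizers are therefore bounded almost surely. Along a subsequence on which they tend to $t>0$, monotonicity of $F_n$ gives

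$$
\limsup M_n(a)\le W_+(t)+at-F(t-)\le M(a).
$$

If they tend to zero, the upper limit is at most $0\le M(a)$.

The same argument gives $R_n(a)\to R(a)$, except possibly at $a=-\lim_{t\to\infty}F(-t)/t$. Here the point $t=0$ is approximated by $t=w_d$, at which $F_n(-t)=0$.

(i) For $a\ne0$, at least one of $M(a)$ and $R(a)$ is finite. By independence and Lemma 1(i), they are almost surely unequal. Applying (8) on a countable dense set of values $a$ yields $\Theta_n\to\Theta_F$ almost surely.

Choose $t_*>0$ and $c$ such that $F_n(\pm2t_*)\le c$ for large $n$, and choose a grid point $t\in[t_*,2t_*]$. For $a>0$,

$$
P(\Theta_n>a)\le P(R_n(a)>1)+P(M_n(a)<1)\le e^{-2a}+P\{W_+(t)<1+c-at_*\}. \tag{9}
$$

The lower tail is bounded in the same way. These uniform exponential bounds give convergence in $L^2$.

(ii) Markov's inequality gives $P(|\Theta_n|<2)\ge3/4$. Suppose that $F=\infty$ on $(0,\infty)$ but not on all of $(-\infty,0)$. Then $M_n(2)\to0$ and $R_n(2)\to R(2)>0$. By (8), $\Theta_n>2$ eventually, which is a contradiction. The reflected case is excluded using $a=-2$.

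It remains to exclude $F=\infty$ on both sides. In that case $F_n(\pm1/8)\to\infty$. By convexity, the terms with $t\ge1/8$ in $M_n(a)$ and $R_n(a)$ tend to $-\infty$, uniformly in such $t$ and in $|a|\le2$. Both maxima are at least $-o(1)$, uniformly in $|a|\le2$. By (3), the endpoints of $B$ attain $M_n(\Theta_n)$ and $R_n(\Theta_n)$.

Let $S$ consist of the domains whose intervals lie in $[-1/8,1/8]$. It follows that $P(B\subseteq S)\ge3/4-o(1)$. With $g(x)=x$, the right side of (4) is therefore at least $3/4-o(1)$. The left side is at most $w(S)^{1/2}\le1/2$, a contradiction. ∎

In the next two lemmas, a rectangle is a product of two intervals of cells, and $|S|$ is the number of cells in $S$.

**Lemma 4.** *A lower or upper set $S$ of a rectangle with sides at most $k$ is a disjoint union of rectangles $Q_j$ such that*

$$
\sum_j|Q_j|^{1/2}\le(1+\log_2k)^{3/2}|S|^{1/2}.
$$

*Proof.* By reflection, take $S$ to be a lower set. Split each row according to the binary expansion of its length $\ell$. The interval $(2i\cdot2^u,(2i+1)2^u]$ is used exactly when $\lfloor\ell/2^u\rfloor=2i+1$. The rows using it are consecutive. If there are $n_{u,i}$ of them, their pieces form a rectangle of size $2^un_{u,i}$.

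For each $u$ we have $\sum_i(2i+1)2^un_{u,i}\le|S|$. By the Cauchy–Schwarz inequality,

$$
\sum_i(2^un_{u,i})^{1/2}\le|S|^{1/2}\Big(\sum_{2i+1\le k}\frac1{2i+1}\Big)^{1/2}\le|S|^{1/2}(1+\log_2k)^{1/2}.
$$

There are at most $1+\log_2k$ values of $u$. ∎

Attach independent standard normal variables $\xi_i$ to the cells, and write $\xi(S)=\sum_{i\in S}\xi_i$. For a rectangle $Q$ with sides $x,y\ge1$, define

$$
T(Q)=\max\{\xi(S):S\text{ a lower set of }Q\},\qquad e(x,y)=\mathbb ET(Q)/|Q|^{1/2}.
$$

Set $T(\emptyset)=0$.

We use the following result of Rhee and Talagrand (1988), whose lower bound goes back to Shor (1986). Take two independent uniform samples of $N$ points in the unit square. Match as many points of the first as possible to distinct points of the second lying above and to the right. With probability tending to one, at least $cN^{1/2}(\log N)^{3/4}$ points remain unmatched, where $c>0$ is an absolute constant.

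**Lemma 5.** *(i) If $x'\le x\le k$ and $y'\le y\le k$, then $e(x',y')\le e(x,y)+2\sqrt{\log(2k)}$.*

*(ii) For fixed $0<\gamma<1$, let $e_*=\min\{e(x,y):k^\gamma\le x,y\le k\}$. Then $e_*/\sqrt{\log k}\to\infty$ as $k\to\infty$.*

*Proof.* Divide the unit square into an $x\times y$ grid of half-open cells. A lower set of the square partly covers at most one cell on each rising diagonal. Replacing it by the union of the cells it contains therefore changes it in at most $x+y$ cells.

(i) By scaling, $e(x,y)$ is the expected maximum of white noise on the unit square over the lower sets of this grid. Put $\ell=\min(x,y)$. The $x'\times y'$ grid has $\binom{x'+y'}{x'}\le(2k)^\ell$ lower sets. Each differs from a lower set of the $x\times y$ grid by area at most $2/\ell$. The expected maximum of the noise over these differences is at most

$$
\{2\cdot(2/\ell)\cdot\ell\log(2k)\}^{1/2}=2\sqrt{\log(2k)}.
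$$

(ii) By Hall's theorem, the number of unmatched points of the first sample is at most its largest excess over the second sample in an upper set. Symmetrization and reflection then give, for large $N$,

$$
\mathbb E\max_S\sum_{i=1}^N\varepsilon_i1_S(X_i)\ge c_1N^{1/2}(\log N)^{3/4}.
$$

Here $S$ ranges over lower sets of the square, the $X_i$ are uniform points, the $\varepsilon_i$ are independent random signs, and $c_1,c_2,\dots$ denote positive constants.

Take $N=\ell^2\lceil\log\ell\rceil$, and let $N^*$ be the largest cell count in an $\ell\times\ell$ grid. The binomial moment generating function gives $\mathbb EN^*\le c_2\log\ell$. Restricting $S$ to unions of cells costs at most $2\ell N^*$.

Now condition on the points. By Jensen's inequality, the restricted expectation is at most $\sqrt{\pi/2}$ times its value with standard normal variables in place of the signs. Adding independent noise to bring each cell variance up to $N^*$ can only increase it. Hence

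$$
c_3\,\ell(\log\ell)^{5/4}\le\ell(\log\ell)^{1/2}e(\ell,\ell)+\ell\log\ell.
$$

Thus $e(\ell,\ell)\ge c_4(\log\ell)^{3/4}$ for large $\ell$. Take $\ell=\lceil k^\gamma\rceil$ and apply (i). ∎

**Proof of Theorem 1.** Put $G(a)=P(R(a)\le M(a))$. Fix $0<a<a'$, and let $h=a'-a$ and $H(x)=P(M(a')\ge x)$.

By Lemma 1(i) and (iii), $e^{2a'x}P(R(a')>x)$ is the survival function of a variable $V\in(0,\infty]$. If $E$ is an independent standard exponential variable, then $R(a')$ has the law of $\min\{V,E/(2a')\}$. Therefore

$$
G(a')=\mathbb E\Big[2a'\int_0^Ve^{-2a'x}H(x)\,dx+e^{-2a'V}H(V)\Big],
$$

where the last term is zero if $V=\infty$.

Lemma 1(ii), applied on each side of zero, gives

$$
P(R(a)>x)\le e^{2hx}P(R(a')>x)=e^{-2ax}P(V>x),\qquad P(M(a)\ge x)\ge e^{-2hx}H(x).
$$

The first inequality says that $R(a)$ is stochastically smaller than $\min\{V,E/(2a)\}$. The function $e^{-2hx}H(x)$ is nonincreasing, so

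$$
G(a)\ge\mathbb E\big[e^{-2hR(a)}H(R(a))\big]
\ge\mathbb E\Big[2a\int_0^Ve^{-2a'x}H(x)\,dx+e^{-2a'V}H(V)\Big]\ge\frac a{a'}\,G(a').
$$

We have $P(\Theta_F<a)\le G(a)\le P(\Theta_F\le a)$. Right continuity now shows that $P(\Theta_F\le a)/a$ is nonincreasing.

Almost surely $R(a)\ne M(a)$ at all nonzero rational $a$. Thus $-\Theta_F$ has the law associated with the drift $F(-t)$, which gives the second monotonicity statement. The bound (9) and its lower-tail version apply directly to $\Theta_F$, so its variance is finite. Lemma 2 gives the two inequalities.

Finally, let $F(t)=t^+$ and $0<a<1$. Then $R(a)$ and $M(a)$ are independent exponential variables with rates $2a$ and $2(1-a)$. Hence $G(a)=a$. ∎

**Proof of Theorem 2.** Adding a constant to the data and means, or replacing $(\boldsymbol Y,\boldsymbol\beta,\boldsymbol w)$ by $(\boldsymbol Y/c,\boldsymbol\beta/c,c^2\boldsymbol w)$, preserves the assumptions and the quantities to be bounded.

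(i) Normalize so that $\beta_d=0$ and $r_n=1$. Assumption A3 becomes $\max_iw_{i,n}\to0$. Each $F_n$ is monotone on each half-line. By Helly's theorem, every subsequence has a further subsequence on which $F_n$ converges pointwise. By Lemma 3, the limit $F$ is a drift and $\Theta_n\to\Theta_F$ in $L^2$.

Theorem 1 and $\mathbb E\Theta_F^2=1$ give $\sigma_F\ge1/2$. The monotonicity in Theorem 1 also rules out atoms away from zero. Thus $|b_n|/\sigma_n$ and $C_n(z)$ converge along this subsequence to their values for $\Theta_F$, and Theorem 1 bounds those values.

(ii) Rescale with $c=n^{-1/4}$. The weights become $n^{-1/2}$, and $F_n(t)=t^+$ on $[-n^{1/2},n^{1/2}]$. By Lemma 3(i) and Theorem 1, $n^{1/4}\Theta_n$ converges in $L^2$ to a uniform variable on $(0,1)$. This gives A3 and both limits.

(iii) Take unit weights and $\beta_d=0$. For $a>0$, let $q(a)>0$ be the probability that all running averages of an infinite standard normal sequence are at most $a$.

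By (2), $|\Theta|\le a$ if three independent events occur: $|Y_d|\le a$, all averages over intervals ending at $d-1$ are at most $a$, and all averages over intervals starting at $d+1$ are at least $-a$. Hence

$$
P(|\Theta|\le a)\ge p(a):=q(a)^2\{2\Phi(a)-1\}>0.
$$

If the claim failed along a sequence, then (i) would force $r_n\ge r_0>0$ eventually. Either $\sigma_n\ge r_n/2$ or $|b_n|\ge r_n/2$. In the latter case $\sigma_n^2\ge p(r_0/4)r_n^2/16$. So $\sigma_n\ge cr_n$ for a constant $c>0$. This gives $|b_n|/\sigma_n\le1/c$ and $C_n(z)\ge p(zcr_0)$, a contradiction. ∎

**Proof of Theorem 3.** Pass to a subsequence attaining the lower limit. As in the preceding proof, we may assume $r_n=1$ and $\Theta_n\to\Theta_F$ in $L^2$ for a drift $F$.

Choose $\varepsilon>0$ with $F(\pm\varepsilon)<\infty$. Apply (4) with $g(x)=x^+$ to the domains lying in $[-\varepsilon,0]$, and with $g(x)=-x^-$ to those lying in $[0,\varepsilon]$. Each set has weight at most $\varepsilon$ and tending to $\varepsilon$. Adding the two identities and passing to the limit gives

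$$
\lim_n\mathbb E\widehat V_n\ge\varepsilon^{-1}\mathbb E[\Theta_F^+W_-(\varepsilon)]+\varepsilon^{-1}\mathbb E[\Theta_F^-W_+(\varepsilon)]. \tag{10}
$$

Fix $a,x>0$, and let $A=\{\max_{t\le\varepsilon}W_-(t)\le x/2\}$. Define $R^h(a)$ by adding $h\min(t/\varepsilon,1)$ to $W_-(t)$ in (6). For $0<h<x/2$ we have $R^h(a)\ge R(a)$. Moreover, $R^h(a)>x$ on $A\cap\{R(a)>x-h\}$, because there the supremum is determined after time $\varepsilon$.

On $A$, the level $x-h$ is not reached before time $\varepsilon$. The strong Markov argument of Lemma 1(iii) therefore applies on $A$, and

$$
P(R^h(a)>x)-P(R(a)>x)\ge P(A,\ x-h<R(a)\le x)\ge(e^{2ah}-1)P(A,\ R(a)>x).
$$

Divide by $h$ and let $h\downarrow0$. The Cameron–Martin formula gives

$$
\varepsilon^{-1}\mathbb E\big[W_-(\varepsilon)1_{R(a)>x}\big]\ge2a\,P(A,\ R(a)>x).
$$

Substitute $x=M(a)$, which is positive and independent of $W_-$. Both sides vanish if $M(a)=\infty$. Integrating over $a>0$ shows that the first term on the right of (10) is at least

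$$
\int_0^\infty2a\,P\Big(R(a)>M(a),\ \max_{t\le\varepsilon}W_-(t)\le M(a)/2\Big)\,da.
$$

As $\varepsilon\downarrow0$, this increases to $\mathbb E(\Theta_F^+)^2$. By reflection, the second term has lower limit at least $\mathbb E(\Theta_F^-)^2$. The two limits add up to $1$, which proves the inequality.

For sharpness, take unit weights and $\boldsymbol\beta=\boldsymbol0$, and show the target domain as a subscript. By (4) and orthogonality of projection onto a cone,

$$
\sum_d\mathbb E\widehat V_d=\mathbb E\langle\boldsymbol Y,\hat{\boldsymbol\theta}\rangle=\sum_dr_d^2.
$$

The left side is the expected number of blocks, which equals $\sum_{j\le D}1/j$ (Sparre Andersen, 1954). By (5), $r_d^2\le4/d+4/(D+1-d)$. The domains within $\log D$ of either end thus contribute $O(\log\log D)$ to the right side. Some remaining domain must have $\mathbb E\widehat V_d/r_d^2\le1+o(1)$, and these domains satisfy A3. ∎

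**Proof of Theorem 4.** (i) In (2), choose $L=\{i:i\preceq d\}$ for an upper bound and $U=\{i:d\preceq i\}$ for a lower bound. This gives

$$
\min_i(Y_i-\beta_i)\le\Theta\le\max_i(Y_i-\beta_i), \tag{11}
$$

so $|b|\le\sqrt{2\log D}$. Also, $\hat\theta_d-\overline Y$ is a function of the centered data and is therefore independent of the overall mean $\overline Y$. Hence $\sigma^2\ge1/D$.

(ii) Put $\gamma=\epsilon/2$, and let $K$ be the least power of $2$ that is at least $k^{2\gamma}$. Set

$$
m=\lfloor k/2\rfloor,\qquad\delta=1/K,\qquad\eta=k^{\gamma-1},\qquad\lambda=6\sqrt{\log k},\qquad\Gamma=\lambda(1+\log_2k)^{3/2}.
$$

Let $\beta_i=0$ on $\Lambda=\{1,\dots,m\}^2$ and $\beta_i=\delta$ elsewhere. Take $d=(m,m)$, so that $\Theta=\hat\theta_d$, and write $Y_i=\beta_i-\xi_i$. Throughout, $k$ is large. We will show that

$$
\mathbb E(\Theta-\delta)^2\le2\eta^2. \tag{12}
$$

The idea is that a level set just below $\delta$ that contains $d$ must turn sharply around the corner of $\Lambda$, whereas an optimal boundary changes direction only slowly. Deducing such straightness from the strict concavity of $\sqrt{xy}$ is familiar from longest increasing subsequences (Deuschel and Zeitouni, 1995).

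*Step 1: a uniform event.* Let $\mathcal E$ be the event that every rectangle $Q$ in the table, with sides $x$ and $y$, satisfies

$$
|\xi(Q)|\le\lambda|Q|^{1/2},\qquad\big|T(Q)-e(x,y)|Q|^{1/2}\big|\le\lambda|Q|^{1/2}.
$$

Both $\xi(Q)$ and $T(Q)$ are $|Q|^{1/2}$-Lipschitz functions of $\boldsymbol\xi$. Gaussian concentration and a union bound over at most $k^4$ rectangles give $P(\mathcal E^c)\le4k^{-14}$.

We work on $\mathcal E$ through Step 4. By Lemma 4, $|\xi(S)|\le\Gamma|S|^{1/2}$ for every lower or upper set $S$ of a rectangle. Every upper set containing $d$ has at least $m^2$ cells. Taking $L$ to be the whole table in (2) gives

$$
\Theta\le\delta+\Gamma/m\le\delta+\eta.
$$

*Step 2: the level set.* Suppose, for a contradiction, that $\Theta\le a:=\delta-\eta$. The lower set $L=\{i:\hat\theta_i\le a\}$ then contains $\Lambda$. By (3), it maximizes $\xi(L)+\sum_{i\in L}(a-\beta_i)$. The set $L\setminus\Lambda$ is a disjoint union of lower sets of two rectangles. Comparing $L$ with $\Lambda$ gives

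$$
\eta|L\setminus\Lambda|\le\xi(L\setminus\Lambda)\le\Gamma(2|L\setminus\Lambda|)^{1/2},
$$

so $|L\setminus\Lambda|\le2\Gamma^2/\eta^2$.

Identify cell $(i,j)$ with $(i-1,i]\times(j-1,j]$. Then $L$ is the region below a lattice path from $(0,k)$ to $(k,0)$ whose steps go right or down. If $Q$ is the rectangle spanned by two vertices of this path, replacing $L\cap Q$ by any lower set of $Q$ leaves a lower set of the table. Optimality of $L$ therefore gives

$$
\xi(L\cap Q)\ge T(Q)-|Q|\max_{i\in Q}|a-\beta_i|. \tag{13}
$$

The path crosses the diagonal at a vertex $v=(p,p)$ with $p\ge m$. Let $2^J$ be the largest power of $2$ not exceeding $m/(4\Gamma^2)$, and note that $K<2^J$. For $j\le J$, let $v_j=(p+x_j,p-2^j)$ be the first vertex at height $p-2^j$.

The set $L\setminus\Lambda$ contains the rectangle $(p,p+x_J]\times(0,p-2^J]$, whose height is at least $m/2$. Thus $x_J\le4\Gamma^2/(\eta^2m)$, and

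$$
x_J2^J\le\eta^{-2},\qquad x_J2^{-J}\le\frac{32\Gamma^4}{\eta^2m^2}=k^{-2\gamma+o(1)}. \tag{14}
$$

*Step 3: the path stays steep at smaller scales.* Suppose that $K\le2^j<2^J$ and $x_{j+1}\ge k^\gamma$. Let $Q$ be spanned by $v$ and $v_{j+1}$, and put $e=e(x_{j+1},2^{j+1})\ge e_*$ and $\rho=x_j/x_{j+1}$.

The rectangle $Q$ is disjoint from $\Lambda$, and $\eta|Q|\le|Q|^{1/2}$ by (14). Hence (13) gives

$$
\xi(L\cap Q)\ge(e-2\lambda)|Q|^{1/2}.
$$

The path also passes through $v_j$. So $L\cap Q$ consists of a full rectangle and lower sets of two rectangles, of sizes $\rho|Q|/2$ and $(1-\rho)|Q|/2$. By Lemma 5(i),

$$
\xi(L\cap Q)\le\{\lambda+(e+2\lambda)\kappa\}|Q|^{1/2},\qquad\kappa=\sqrt{\rho/2}+\sqrt{(1-\rho)/2}.
$$

Now $\kappa^2=\frac12+\sqrt{\rho(1-\rho)}\le1-(\rho-\frac12)^2$, so $\kappa\le1-(\rho-\frac12)^2/2$. The two bounds imply $e(1-\kappa)\le5\lambda$. Therefore

$$
\rho\le\rho_k:=\tfrac12+(10\lambda/e_*)^{1/2},
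$$

and $\rho_k\to1/2$ by Lemma 5(ii).

If instead $x_{j+1}<k^\gamma$, then $x_j<k^\gamma$. In both cases $x_j\le\max\{k^\gamma,\rho_kx_{j+1}\}$. Iterate from $J$ down to $j_0=\log_2K$. Since $(2\rho_k)^J=k^{o(1)}$, (14) yields

$$
x_{j_0}\le\max\{k^\gamma,\ Kk^{-2\gamma+o(1)}\}\le Kk^{-\gamma}.
$$

Interchanging rows and columns, the path also has a vertex $v'=(p-K,p+y)$ with $0\le y\le Kk^{-\gamma}$.

*Step 4: the corner is not optimal.* Let $Q$ be spanned by $v'$ and $v_{j_0}$. Its sides lie between $K$ and $2K$. Since the path passes through $v$, the set $L\cap Q$ consists of a $K\times K$ square and lower sets of two rectangles, each of size at most $K^2k^{-\gamma}$. Hence

$$
\xi(L\cap Q)\le\lambda K+2\Gamma Kk^{-\gamma/2}\le2\lambda|Q|^{1/2}.
$$

On the other hand, $|a-\beta_i|\le\delta$ for every $i$, and $\delta|Q|\le2|Q|^{1/2}$. So (13) gives

$$
\xi(L\cap Q)\ge(e_*-\lambda-2)|Q|^{1/2}.
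$$

These bounds are incompatible because $e_*/\lambda\to\infty$. We conclude that $|\Theta-\delta|\le\eta$ on $\mathcal E$.

*Step 5: conclusion.* By (11), $\mathbb E\Theta^4\le3k^2$. The Cauchy–Schwarz inequality then gives $\mathbb E[(\Theta-\delta)^21_{\mathcal E^c}]=O(k^{-6})$, which proves (12).

It follows that $\sigma\le\sqrt2\eta$, $b\ge\delta-\sqrt2\eta$ and $r\to0$. Since $\delta\ge k^{-2\gamma}/2$ and $\eta=o(\delta)$, we also have $\Theta/\delta\to1$ in probability, and

$$
\frac b\sigma\ge\frac{k^{1-3\gamma}}4\ge k^{1-2\epsilon}=D^{1/2-\epsilon}.
$$

If $\mathbb EH^2\le D^{1-2\epsilon}\sigma^2$, then $\mathbb EH^2\le2k^{-6\gamma}=o(\delta^2)$. For the linearization estimator, (4) with $S=\{d\}$ gives $\mathbb E\widehat V=\operatorname{cov}(\Theta,Y_d)\le\sigma$. So $H=D^{1/4-\epsilon}\widehat V^{1/2}$ satisfies $\mathbb EH^2\le\sqrt2\,k^{-7\gamma}=o(\delta^2)$. In both cases $H/\delta\to0$ in probability, and therefore $P(|\Theta|\le H)\to0$. ∎
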